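# Tight Label Complexity for Confidence-based Agnostic Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner seeks a classifier of excess error $\epsilon$ while requesting few labels. Zhang and Chaudhuri bounded the number of requests by $\tilde O(\varphi d\ln\frac1\epsilon(\ln\frac1\epsilon+\frac{\nu^2}{\epsilon^2}))$, where $d$ is the VC dimension, $\nu$ is the optimal error, and $\varphi$ measures how often a confidence-rated predictor must abstain. We determine the best possible bound in these parameters. Let $K=\ln(e+\frac1{\varphi(\nu+\epsilon)})$. For failure probability $\delta\le 1/K$, this bound is, up to universal constants,

$$\Big(d+\ln\frac1\delta\Big)\Big(\frac{\nu^2}{\epsilon^2}+\varphi\,\frac{\nu+\epsilon}{\epsilon}\Big)+\varphi K\Big(\frac{d}{\ln\varphi}+\ln\frac1\delta\Big).$$

It is attained by one algorithm, which knows neither $\nu$ nor $\varphi$ and may output a classifier outside the class. The same algorithm learns every VC class from $O((d+\ln\frac1\delta)(\frac{\nu^2}{\epsilon^2}+\frac1\epsilon))$ labels. This removes the logarithmic factor that remains in Hanneke's 2025 bound.

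## 1 Introduction

Active learning saves labels by requesting them only where the learner is uncertain. Zhang and Chaudhuri [ZC14, Zha] measure uncertainty with a confidence-rated predictor, which may abstain and must rarely contradict any plausible hypothesis. Their learner samples where this predictor abstains. Its label complexity [Zha, Theorem 8] is governed by a normalized abstention probability $\varphi$, which is at most the disagreement coefficient. Hanneke [Han25] later showed that no such coefficient is needed in front of $d\nu^2/\epsilon^2$. The other terms of his bound, which dominate at low noise, still carry logarithmic factors.

We ask how many labels are necessary and sufficient, with no logarithms hidden, given $d,\varphi,\nu,\epsilon$ and $\delta$. Theorems 1 and 3 give upper and lower bounds that differ only by an additive $O(\varphi K\ln K)$. This term is absorbed when $\delta\le1/K$ or $d\ge\ln\varphi\ln K$. The answer is new even without noise. There the dependence on $d$ is $\varphi d\ln(1/\epsilon)/\ln\varphi$, whereas [ZC14] gives $\varphi d\ln(1/\epsilon)\cdot\ln\varphi$.

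Our approach is to spend labels on learning a smaller abstention region before estimating any error rates. Section 2 gives the model and Section 3 discusses earlier work. Section 4 presents the algorithm and its analysis. Section 5 proves the lower bound.

## 2 The Problem and the Model

### 2.1 Agnostic Active Learning

Let $D$ be a distribution on $\mathcal X\times\{0,1\}$, and let $\mathcal H$ be a class of VC dimension $d\ge1$ satisfying the usual measurability conditions. Write $\mathrm{err}_D(h)=D(h(x)\ne y)$ and $\rho_D(h,h')=D(h\ne h')$. Let $h^*$ minimize the error over $\mathcal H$, and put $\nu=\mathrm{err}_D(h^*)$. The closed $\rho_D$-ball in $\mathcal H$ is denoted $\mathrm B(h,r)$.

The learner may draw any finite pool of unlabelled examples, and pays for each label it requests. It is *$(\epsilon,\delta)$-correct* if, for every $D$, with probability at least $1-\delta$ it outputs a classifier of error at most $\nu+\epsilon$. As in [Han25], the output need not lie in $\mathcal H$. Corollary 3 treats outputs in $\mathcal H$.

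Throughout, $\epsilon,\delta\in(0,1)$ and

$$L=\ln(e/\delta),\qquad a=\nu+\epsilon,\qquad u=a/\epsilon .$$

The notations $O$ and $\Omega$ hide only universal constants.

### 2.2 Confidence-Rated Prediction

A confidence-rated predictor is a randomized map $P:\mathcal X\to\{0,1,\perp\}$. For $V\subseteq\mathcal H$, let $\Phi(V,\eta)$ be the infimum of $\mathbb P_D(P(x)=\perp)$ over predictors satisfying $\mathbb P_D(P(x)=1-h(x))\le\eta$ for all $h\in V$. Let $\mathrm{DIS}(V)$ be the set of points on which $V$ is not unanimous. Define

$$\varphi_D(t)=\sup_{r\ge t}\frac{\Phi(\mathrm B(h^*,2\nu+r),\,r/256)}{2\nu+r},\qquad \theta_D(t)=\sup_{r\ge t}\frac{D(\mathrm{DIS}(\mathrm B(h^*,r)))}{r}.$$

The coefficient in [Zha, Theorem 8] is exactly $\varphi_D(\epsilon)$. It satisfies $\varphi_D(\epsilon)\le\theta_D(2\nu+\epsilon)\le1/a$.

### 2.3 Standard Tools

**Fact 1** ([Hau95]). *Under any probability measure, a $t$-separated subset of a class of VC dimension $d$, where $0<t\le1$, has at most $e(d+1)(2e/t)^d$ members.*

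**Fact 2** ([LLS01]; see also [HS11]). *Let $p,\alpha\in(0,1]$ and $\ell\ge1$. For a family of sets of VC dimension $d$, an iid sample of size $O((d\ln(e/p)+\ell)/(\alpha^2p))$ has the following property with probability $1-e^{-\ell}$. Every set $F$ in the family has empirical frequency within $\alpha\max\{\mathbb P(F),p\}$ of $\mathbb P(F)$.*

**Fact 3.** *Let $I_t$ be adapted indicators with conditional means $\pi_t$. Each of the following holds with probability $1-e^{-\ell}$, simultaneously for all $T$:*

$$\sum_{t\le T}I_t\le2\sum_{t\le T}\pi_t+\ell,\qquad\qquad\sum_{t\le T}\pi_t\le2\sum_{t\le T}I_t+2\ell .$$

Fact 3 follows from Ville's inequality for the supermartingales $\exp\sum(I_t-(e-1)\pi_t)$ and $\exp\sum((1-1/e)\pi_t-I_t)$.

## 3 Existing Solutions

### 3.1 Disagreement-Based and Confidence-Based Active Learning

Disagreement-based learners [CAL94, BBL09, Han14] keep a set of candidates and query wherever two candidates differ. Zhang and Chaudhuri [ZC14, Zha] replace this region by the abstention region of an optimal confidence-rated predictor. This extends margin-based learning [BL13] to arbitrary classes. We keep their epochs, their candidate sets and, in rounded form, their initial sampling region.

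### 3.2 Isolating the Noise

Hanneke [Han25] isolates a region of mass $O(\nu)$ that accounts for most of the variance, and samples it more heavily. His learner may stop early with a classifier pieced together from several hypotheses. It uses

$$O\Big((d+L)\frac{\nu^2}{\epsilon^2}+\min\Big\{\mathfrak s\ln\frac1\epsilon,\frac1\epsilon\Big\}\Big(d\ln\frac1\epsilon+L\Big)\Big)\tag{1}$$

labels, where $\mathfrak s$ is the star number of $\mathcal H$ [HY15]. He also gives distribution-dependent versions, one of them based on [ZC14], which again have logarithmic factors outside the first term. The ideas of isolation and of improper early stopping are his. Related uses of abstention and isolation appear in [BZ21, PZ21, HWX26].

### 3.3 Pros and Cons

These methods apply to arbitrary distributions, and the first term of (1) is optimal [Kää06, BDL09]. However, they rely on uniform convergence over a region much larger than the target error, which costs a logarithm. They also pay for the dimension afresh in every epoch.

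We avoid both costs with multiplicative weights [LW94]. We use the known trade-off between mistakes and abstentions [SZB10], and mixing with the uniform distribution [HW98]. A logarithm in the denominator has a precedent in noise-free bounds through the extended teaching dimension and the star number [Heg95, HY15]. Those quantities are worst cases over targets, whereas $\varphi$ concerns only balls around $h^*$ under $D$.

**Table 1.** The terms proportional to $d$ in several label complexity bounds.

| Bound | Factor multiplying $\nu^2/\epsilon^2$ | Case $\nu=0$ |
|---|---|---|
| [Han14] | $\theta d\ln\theta$ | $\theta d\ln\theta\,\ln\frac1\epsilon$ |
| [Zha, Theorem 8] | $\varphi d\ln\frac1\epsilon$ | $\varphi d\ln^2\frac1\epsilon$ |
| [ZC14] | $\varphi d\ln(\varphi u)$ | $\varphi d\ln\varphi\,\ln\frac1\epsilon$ |
| [Han25], bound (1) | $d$ | $\min\{\mathfrak s\ln\frac1\epsilon,\frac1\epsilon\}\,d\ln\frac1\epsilon$ |
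| Theorems 1 and 3 | $d$ | $\varphi d\ln\frac1\epsilon\,/\ln\varphi$ |

## 4 Active Learning with Learned Abstention Regions

Each epoch starts from an abstention region, shrinks it, and then prunes the candidate set. We analyze these components separately and assemble them in Section 4.5.

### 4.1 The Initial Region

**A finite problem.** Put $\epsilon_0=2^{-12}\epsilon$. Draw an unlabelled sample on which, with probability $1-\delta/4$, all distances in $\mathcal H$ are accurate to $\epsilon_0/2$. Let $N\subseteq\mathcal H$ be a maximal $\epsilon_0/2$-separated set in the empirical distance. Then $\ln|N|=O(d\ln(e/\epsilon))$ by Fact 1, and some member of $N$ is within $\epsilon_0$ of $h^*$.

The class $N$ partitions $\mathcal X$ into at most $2^{|N|}$ *cells* on which all its members are constant. Draw a fresh pool of size $O((2^{|N|}+L)/\epsilon^2)$. Let $\Pi$ be the empirical law of the pair (cell, hidden label). By Fact 2 with $p=1$, with probability $1-\delta/4$ the measures $\Pi$ and $D$ differ by at most $\epsilon_0$ on every event determined by this pair.

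We condition on these two good events. All regions and classifiers constructed below are functions of the cell. The learner knows the marginal of $\Pi$. With at most one label request, it can draw an independent example from $\Pi_R=\Pi(\cdot\mid x\in R)$.

In this section, $\mathrm{err}$, $\rho$ and diameters refer to $\Pi$. Let $h^\circ$ minimize $\mathrm{err}$ over $N$, and put $\nu^\circ=\mathrm{err}(h^\circ)\le\nu+2\epsilon_0$.

**Epochs.** Epoch $k=0,\dots,k_0=\lceil\log_2(1/\epsilon)\rceil$ has parameters

$$r=r_k=2^{-k},\qquad s=r/512,\qquad \ell=\ell_k=\ln\frac{40(k_0-k+1)^2}{\delta}.$$

Note that $2r\ge\epsilon$ and $s\ge4\epsilon_0$. The epoch begins with a candidate set $V$ satisfying

$$h^\circ\in V\subseteq\{h\in N:\mathrm{err}(h)\le\nu^\circ+r\}.\tag{2}$$

Lemmas 1–4 assume (2), and their probabilities are conditional on the past.

**Valid pairs.** Write $g\preceq_\sigma h$ if $\mathrm{err}(g)+\frac12\rho(g,h)\le\mathrm{err}(h)+\sigma$. Equivalently,

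$$\tfrac32\,\Pi(g\ne h,\ h=y)-\tfrac12\,\Pi(g\ne h,\ h\ne y)\le\sigma.\tag{3}$$

Thus $g$ may be far from $h$ only if it is correspondingly better. By the triangle inequality, $g\preceq_\sigma g'\preceq_{\sigma'}h$ implies $g\preceq_{\sigma+\sigma'}h$. Also, $\rho(g,h)\le t$ implies $g\preceq_{3t/2}h$.

A *pair* $(\mathcal G,R)$ consists of a region $R$ and a class $\mathcal G$ of VC dimension $O(d)$ whose members all agree outside $R$. It describes a predictor that abstains on $R$, together with ways of completing it. The pair is *$\sigma$-valid* if $g\preceq_\sigma h^\circ$ for some $g\in\mathcal G$.

Let $[h,F,f]$ denote the classifier equal to $h$ on $F$ and to $f$ elsewhere. To form the *initial pair* $(\mathcal G_0,R)$, pick any $f\in V$. Let $R$ be a region of least mass such that

$$\Pi(h\ne f,\ x\notin R)\le16s\quad\text{for all }h\in V,$$

and put $\mathcal G_0=\{[h,R,f]:h\in V\}$. This requires no labels.

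**Lemma 1.** *The initial pair is $24s$-valid. With $W_r=\{h\in\mathcal H:\mathrm{err}_D(h)\le\nu+2r\}$, we have $V\subseteq W_r$ and*

$$\Pi(R)\le3\Phi(W_r,r/128)+\epsilon_0 .$$

*Proof.* Validity holds because $[h^\circ,R,f]$ is within $16s$ of $h^\circ$. Each $h\in V$ has $\mathrm{err}_D(h)\le\nu+r+3\epsilon_0$, so $V\subseteq W_r$.

Take a predictor feasible for $\Phi(W_r,r/128)$, and let $\gamma$ be its abstention probability conditional on the cell. Where $h\ne f$, every prediction other than $\perp$ contradicts $h$ or $f$. Hence $\mathbb E_D[(1-\gamma)I(h\ne f)]\le r/64=8s$ for all $h\in V$.

The region $F=\{\gamma\ge1/3\}$ therefore satisfies $D(F)\le3\mathbb E_D\gamma$ and $D(h\ne f,x\notin F)\le12s$. Passing to $\Pi$ adds at most $\epsilon_0$ to each quantity, so $F$ is a feasible choice of $R$. ∎

### 4.2 Shrinking the Region to the Noise Level

The first procedure lets hypotheses bet against $f$. Once the total weight that has bet on a point exceeds a threshold, the procedure abstains there for good. This limits the profit that can be made from the errors of $f$.

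**Algorithm 1: Shrink**

**Inputs:** a pair $(\mathcal G,R)$, a classifier $f\in\mathcal G$, and numbers $\beta\ge s$ and $\lambda\ge2^{12}$.

1. Put $\mu=\Pi(R)$. If $\mu\le2\lambda\beta$, return the input pair.
2. Let $\mathcal C$ be a maximal $s$-separated subset of $\mathcal G$ containing $f$. Give each member weight 1. Set
$$\Lambda=\ln|\mathcal C|+\ell,\qquad A=\frac{\Lambda\mu}{\lambda\beta},\qquad T=\Big\lceil\frac\mu s\Big(\frac{6\Lambda}{\ln\lambda}+4\ell\Big)\Big\rceil .$$
3. For $t=1,\dots,T$:
   - Let $p_t(x)$ be the fraction of the current weight on hypotheses with $h(x)\ne f(x)$.
   - Put $\Delta_t=\{x\in R:\sum_{i\le t}p_i(x)>A\}$, and draw $(x_t,y_t)\sim\Pi_R$.
   - If $x_t\notin\Delta_t$, update each $h$ with $h(x_t)\ne f(x_t)$. Multiply its weight by $\lambda$ if $h(x_t)=y_t$, and by $1/2$ otherwise.
4. Return $\mathcal G'=\{[h,\Delta_t,f]:h\in\mathcal C,\ t\le T\}$ and $R'=\Delta_T$.

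**Lemma 2.** *Algorithm 1 returns a pair with $f\in\mathcal G'$ and $R'\subseteq R$, using*

$$O\Big(\frac\mu s\Big(\frac{d\ln(e+\mu/s)}{\ln\lambda}+\ell\Big)\Big)$$

*labels. Suppose the input is $\sigma$-valid and $\Pi(x\in R,f\ne y)\le\beta$. Then with probability $1-3e^{-\ell}$, the output is $(\sigma+3s)$-valid and $\Pi(R')\le8\lambda\beta$.*

*Proof.* Assume that step 1 does not return, so $A\ge2$. The label count follows from Fact 1 under $\Pi_R$. The sets $\Delta_t$ are nested, so they have at most $n+1$ traces on any $n$ points. By Sauer's lemma, $\mathcal G'$ has VC dimension $O(d)$.

*The mass of $R'$.* Let $Z_t$ be the total weight before round $t$. Put $\tilde p_t(x)=p_t(x)I(x\notin\Delta_t)$ and $c(x,y)=\lambda I(f(x)\ne y)-\frac12$. The update gives

$$Z_{t+1}/Z_t\le1+\tilde p_t(x_t)\,c(x_t,y_t).$$

Hence $Z_{t+1}\exp(-\sum_{i\le t}\mathbb E_{\Pi_R}[\tilde p_ic])$ is a nonnegative supermartingale with initial value $|\mathcal C|$.

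By the definition of $\Delta_t$, the sum $\sum_{t\le T}\tilde p_t$ is at most $A$ everywhere and at least $A-1\ge A/2$ on $\Delta_T$. So Markov's inequality gives, with probability $1-e^{-\ell}$,

$$\ln Z_{T+1}\le\Lambda+\frac{A\lambda\beta}{\mu}-\frac{A\,\Pi(\Delta_T)}{4\mu}=\Lambda\Big(2-\frac{\Pi(\Delta_T)}{4\lambda\beta}\Big).\tag{4}$$

The weight of $f$ stays at 1, so the left side is nonnegative. Thus $\Pi(\Delta_T)\le8\lambda\beta$.

*Validity.* Since $\mathcal C$ is an $s$-cover of $\mathcal G$, we can fix in advance $h\in\mathcal C$ with $h\preceq_{\sigma+3s/2}h^\circ$. Let $n_+$ and $n_-$ count the rounds in which its weight rises and falls. Let $\pi_t^+$ and $\pi_t^-$ be the conditional probabilities of these events.

By (4), $n_+\ln\lambda-n_-\ln2\le2\Lambda$. As $\lambda\ge2^{12}$, this implies $12n_+-n_-\le24\Lambda/\ln\lambda$. By Fact 3, with probability $1-2e^{-\ell}$,

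$$\sum_{t\le T}(6\pi_t^+-2\pi_t^-)\le12n_+-n_-+13\ell\le\frac{4sT}{\mu}.$$

So some $t$ has $\frac32\mu\pi_t^+-\frac12\mu\pi_t^-\le s$. By (3), this says exactly that $[h,\Delta_t,f]\preceq_sh$. ∎

We will call this procedure twice. In the first call, $\lambda$ is of order $(\mu/s)^{1/4}$, which cancels the logarithm in the label count. In the second call, $\lambda$ is constant, and the region is already small enough for the logarithm to be harmless.

### 4.3 Sharing the Cost Between Epochs

The second procedure is meant for epochs with little noise. Its weights persist across epochs, so that $\ln|N|$ is paid for only once.

**Algorithm 2: Vote**

**Inputs:** a candidate set $V$ of diameter at most $3r$, a probability vector $w$ on $V$, and $f,R$ from the initial pair, where $q=\Pi(R)/s>256$.

1. Put $\tau=q^{-1/4}$. For $t=1,\dots,\lceil4q(d+\ell)\rceil$:
   - Define $P_t(x)=b$ if $w\{h:h(x)\ne b\}\le\tau$ for a label $b$, and $P_t(x)=\perp$ otherwise.
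   - Draw $(x_t,y_t)\sim\Pi_R$. Call the round a *mistake* if $P_t(x_t)=1-y_t$.
   - On a mistake, multiply $w(h)$ by $1/\tau$ for each $h$ with $h(x_t)=y_t$, and renormalize.
   - Let $M_t$ be the number of mistakes so far. If $2(M_t+\ell)\le t/q$, go to step 3.
2. Report failure and exit.
3. Let $R'$ consist of the points of $R$ on which at least a third of $P_1,\dots,P_t$ abstain. Let $f'$ equal their more frequent binary prediction on $R$, and $f$ elsewhere. Report success, and return $(\{[h,R',f']:h\in V\},R')$.

**Lemma 3.** *Let $T$ be the number of rounds of Algorithm 2. With probability $1-2e^{-\ell}$:*

*(1) On success, the output is $30s$-valid and $\Pi(R')\le9rq^{1/4}$.*

*(2) If $\nu^\circ\le s/16$, then, with or without success, the change $\Gamma$ in $\ln w(h^\circ)$ satisfies*

$$\Gamma\ge\Big(\frac{T}{32q}-\ell\Big)\ln q .$$

*Proof.* (1) Fix a round and put $p(x)=w\{h:h(x)=1\}$. Then $\mathbb E_\Pi[2p(1-p)]=\mathbb E_{h,h'\sim w}\,\rho(h,h')\le3r$. Wherever $P_t$ abstains, $2p(1-p)\ge\tau$. So each $P_t$ abstains on mass at most $3r/\tau$, and $\Pi(R')\le9r/\tau$.

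By Fact 3 and the stopping rule,

$$\frac1T\sum_{t\le T}\Pi(x\in R,\ P_t(x)=1-y)\le qs\cdot\frac{2(M_T+\ell)}{T}\le s .$$

At each point of $R\setminus R'$, at least a third of the $P_t$ predict $f'$. Hence $\Pi(x\in R\setminus R',f'\ne y)\le3s$. By (3), $[h^\circ,R',f']\preceq_{9s/2}[h^\circ,R,f]\preceq_{24s}h^\circ$.

(2) Let $E$ count the rounds with $h^\circ(x_t)\ne y_t$. Fact 3 gives $E\le2T\nu^\circ/(qs)+\ell\le T/(8q)+\ell$. The stopping rule did not hold at time $T-1$, so $M_T\ge T/(2q)-2\ell$.

Put $c=\ln(1/(2\tau))$. Since $q>256$, we have $\ln2\le\frac18\ln q\le c\le\frac14\ln q$. On a mistake the normalizing factor is at most 2. Thus $\ln w(h^\circ)$ rises by at least $c$ if $h^\circ$ is right, and falls by at most $\ln2\le c$ otherwise. It follows that

$$\Gamma\ge c(M_T-2E)\ge\frac{cT}{4q}-4c\ell\ge\Big(\frac T{32q}-\ell\Big)\ln q.\qquad∎$$

### 4.4 Pruning the Candidate Set

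A valid pair need not contain $h^\circ$ or anything close to it. The distance term in $\preceq$ nevertheless lets us restore (2), unless we have found a classifier better than $h^\circ$.

**Algorithm 3: Prune**

**Inputs:** a candidate set $V$ and a pair $(\mathcal G,R)$.

1. Sample from $\Pi_R$ to obtain $\hat e:\mathcal G\to\mathbb R$ such that, with probability $1-e^{-\ell}$, every difference $\hat e(g)-\hat e(g')$ is within $s$ of $\mathrm{err}(g)-\mathrm{err}(g')$.
2. Let $\hat g$ minimize $\hat e$. For $h\in V$, put
$$S(h)=\min_{g\in\mathcal G}\big[\hat e(g)-\hat e(\hat g)+\tfrac12\rho(g,h)\big].$$
3. If $S(h)>33s$ for all $h\in V$, halt the learner and output $\hat g$. Otherwise return $\{h\in V:S(h)\le99s\}$.

**Lemma 4.** *(1) If $\mathcal G$ has diameter at most $\varrho$ and $\Pi(R)\le\chi\varrho$ with $\chi\ge1$, step 1 needs $O(\chi(\varrho/s)^2(d\ln(e\chi)+\ell))$ labels. In particular, it needs $O((d+\ell)\Pi(R)^2/s^2)$ labels.*

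*(2) Suppose the pair is $30s$-valid and the estimates are accurate. Then either the learner halts with $\mathrm{err}(\hat g)<\nu^\circ-s$, or the returned set satisfies (2) with $r/2$ in place of $r$.*

*Proof.* (1) Let $\varrho_0$ be the actual diameter, and put $\mu=\Pi(R)\ge\varrho_0$. If $\varrho_0\le s$, take $\hat e=0$.

Otherwise fix $g_0\in\mathcal G$. The quantity $\mathrm{err}(g)-\mathrm{err}(g_0)$ is the difference of the masses of $\{g\ne g_0,g\ne y\}$ and $\{g\ne g_0,g=y\}$. These sets form a family of VC dimension $O(d)$. Apply Fact 2 under $\Pi_R$ with $p=\varrho_0/\mu$ and $\alpha=s/(4\varrho_0)$. This estimates all their $\Pi$-masses to within $s/4$, using

$$O\Big(\frac{\varrho_0\mu}{s^2}\Big(d\ln\frac{e\mu}{\varrho_0}+\ell\Big)\Big)$$

labels. The expression is increasing in both variables on $\varrho_0\le\mu$, which gives the claim.

(2) Validity, and the inequality $\mathrm{err}(h)\le\mathrm{err}(g)+\rho(g,h)$, give respectively

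$$0\le S(h^\circ)\le\nu^\circ-\mathrm{err}(\hat g)+32s,\qquad \mathrm{err}(h)\le\mathrm{err}(\hat g)+2S(h)+s .$$

If the learner halts, the first inequality gives $\mathrm{err}(\hat g)<\nu^\circ-s$.

Otherwise some $h\in V$ has $S(h)\le33s$, so $\nu^\circ\le\mathrm{err}(h)\le\mathrm{err}(\hat g)+67s$. Hence $S(h^\circ)\le99s$, and $h^\circ$ is kept. Every kept $h$ satisfies

$$\mathrm{err}(h)\le\mathrm{err}(\hat g)+199s\le\nu^\circ+231s\le\nu^\circ+r/2.\qquad∎$$

### 4.5 The Algorithm and its Label Complexity

**Algorithm 4: The active learner**

**Inputs:** $\mathcal H,\epsilon,\delta$.

Construct $N$ and the pool. Set $V=N$ and let $w$ be uniform. For $k=0,\dots,k_0$:

1. Condition $w$ on $V$, and then average it with the uniform distribution on $V$.
2. Form the initial pair and put $q=\Pi(R)/s$. If $q\le256$, go to step 5.
3. If $V$ has diameter at most $3r$, run Vote and keep the updated $w$. On success, go to step 5 with its output.
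4. Draw $\lceil q\ell\rceil$ examples from $\Pi_R$. Let $M$ be the number on which $f$ errs, and put $\beta=2s(1+M/\ell)$. Apply Shrink to the initial pair with $\lambda=2^{12}q^{1/4}$. Apply it again to the result with $\lambda=2^{12}$.
5. Update $V$ by running Prune on the current pair.

If the learner has not halted after epoch $k_0$, output any member of $V$.

**Lemma 5.** *With probability $1-\delta$, the following hold. Invariant (2) holds in every epoch that is run. The output $\hat h$ has $\mathrm{err}_D(\hat h)\le\nu+\epsilon$, and either $\hat h\in\mathcal H$ or $\mathrm{err}_D(\hat h)<\nu$. Each epoch uses*

$$O\big((d+\ell)(1+q+\nu^2/r^2)\big)\tag{5}$$

*labels.*

*Proof.* Let $b=\Pi(x\in R,f\ne y)\le\nu^\circ+r$. By Fact 3, step 4 gives $b\le\beta\le8b+4s=O(\nu+r)$ with probability $1-2e^{-\ell}$.

An epoch thus involves at most eleven bad events, each of probability at most $e^{-\ell}$. Since $12\sum_ke^{-\ell_k}\le\delta/2$, we may assume that none occurs. Every pair passed to Prune is then $30s$-valid, and (2) follows by induction.

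An early output has $\mathrm{err}_D<\nu^\circ-s+\epsilon_0<\nu$. An output after the last epoch has $\mathrm{err}_D\le\nu+\epsilon/2+3\epsilon_0\le\nu+\epsilon$.

If $q\le256$, the epoch costs $O(d+\ell)$. Otherwise the costs are as follows.

- Vote, the choice of $\beta$ and the first call to Shrink each cost $O(q(d+\ell))$.
- The second call to Shrink starts from mass $O(q^{1/4}\beta)$. It costs
$$O\big((d+\ell)(\beta/s)q^{1/4}\ln q\big)=O\big((d+\ell)(\beta^2/s^2+q)\big).$$
- Prune costs $O((d+\ell)\sqrt q)$ after a successful Vote, and $O((d+\ell)\beta^2/s^2)$ after step 4. ∎

The remaining proofs in this section take place on the event of Lemma 5. For $k\le j$ we have $\ell_k\le\ell_j+2\ln(j-k+1)$. So for fixed $\alpha>0$,

$$\sum_{k\le j}(d+\ell_k)r_k^{-\alpha}=O_\alpha\big((d+\ell_j)r_j^{-\alpha}\big).\tag{6}$$

For $j=k_0$, the right side is $O_\alpha((d+L)\epsilon^{-\alpha})$.

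Our main theorem allows a separate coefficient $\psi$ for scales above the noise level. One can always take $\psi=\varphi$.

**Theorem 1.** *Algorithm 4 is $(\epsilon,\delta)$-correct. Let $\varphi\ge\psi\ge2$ satisfy $\varphi_D(\epsilon)\le\varphi$ and $\varphi_D(\nu+\epsilon)\le\psi$, and put $K=\ln(e+\frac1{\psi(\nu+\epsilon)})$. With probability $1-\delta$, the output has error at most $\nu+\epsilon$ and the number of labels requested is*

$$O\Big((d+L)\Big(\frac{\nu^2}{\epsilon^2}+\varphi\,\frac{\nu+\epsilon}{\epsilon}\Big)+\psi K\Big(\frac d{\ln\psi}+L+\ln K\Big)\Big).$$

*Proof.* Since $W_r\subseteq\mathrm B(h^*,2\nu+2r)$ and $2r\ge\epsilon$, Lemma 1 gives $q=O(\varphi(\nu+r)/r)$. For $r\ge a$ it gives $q\le\bar q$, where we may take $256\le\bar q=\Theta(\psi)$. Also $q\le512/r$ always. We split the epochs into three groups.

*Late epochs: $r<2^{13}a$.* Here $1+q=O(\varphi a/r)$. By (5) and (6), these epochs cost $O((d+L)(\nu^2/\epsilon^2+\varphi u))$ in total.

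Call the other epochs *early* if $r>1/\psi$, and *middle* otherwise. In both groups $\nu^\circ\le a\le s/16$. The middle epochs and the last early epoch have $k_0-k=O(K+\ln u)$. For them,

$$\ell_k\le\bar\ell=O\big(L+\ln(K+\ln u)\big).$$

*Early epochs.* Each costs $O((d+\ell)/r)$. By (6), the total is $O(\psi(d+\bar\ell))$.

*Middle epochs.* These are consecutive, and there are $O(K)$ of them. The diameter of $V$ is at most $2\nu^\circ+2r\le3r$, so Vote runs whenever $q>256$. Let $T_k$ be its number of rounds, with $T_k=0$ if it does not run.

If Vote fails, then $T_k\ge4q(d+\ell)$, and the whole epoch costs $O(T_k)$ by (5). In the other cases the epoch costs $T_k+O(\sqrt\psi(d+\bar\ell))$.

We bound $\sum T_k$ by following $w(h^\circ)$. After step 1 of the first middle epoch, it is at least $1/(2|N|)$. Each later execution of step 1 at worst halves it, and it never exceeds 1. So the changes $\Gamma$ of Lemma 3 sum to at most $\ln|N|+O(K)$. Since $(\ln q)/q$ is decreasing for $q\ge256$, Lemma 3 gives

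$$\frac{\ln\bar q}{32\bar q}\sum_{k\text{ middle}}T_k\le\ln|N|+O(K\bar\ell\ln\bar q).$$

Using $\sqrt\psi=O(\psi/\ln\psi)$, the early and middle epochs together cost

$$O\Big(\psi d+\frac{\psi d}{\ln\psi}\Big(K+\ln\frac e\epsilon\Big)+\psi K\bar\ell\Big).$$

Finally, $\ln(1/\epsilon)\le\ln\psi+K+\ln u$ and $K\ln(K+\ln u)\le K\ln K+\ln u$. The terms $\psi d$ and $\psi d\ln u$ are absorbed by $d\varphi u$. ∎

The same algorithm adapts to the Tsybakov noise condition and improves [Zha, Theorem 9].

**Theorem 2.** *Suppose that $\rho_D(h,h^*)\le C(\mathrm{err}_D(h)-\nu)^{1/\kappa}$ for all $h\in\mathcal H$, where $C\ge1$ and $\kappa>1$. Let $\varphi\ge2$ satisfy $\Phi(\mathrm B(h^*,Cr^{1/\kappa}),r/256)\le\varphi Cr^{1/\kappa}$ for all $r\ge\epsilon$. Put $\varrho=C\epsilon^{1/\kappa}$ and $\chi=\min\{\varphi,2+\nu/\varrho\}$. With probability $1-\delta$, the number of labels requested by Algorithm 4 is*

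$$O_\kappa\Big(\chi\,\frac{\varrho^2}{\epsilon^2}(d\ln\chi+L)+\varphi\,\frac\varrho\epsilon\Big(d\ln\frac e\epsilon+L\Big)\Big).$$

*Proof.* Put $\varrho_r=C(2r)^{1/\kappa}\ge\max\{r,\varrho\}$. Then $V\subseteq W_r\subseteq\mathrm B(h^*,\varrho_r)$, and Lemma 1 gives $q=O(\varphi\varrho_r/r)$. Apart from a call to Prune after step 4, the epoch costs $O((1+q)(d\ln(e/\epsilon)+\ell))$.

Each classifier produced in step 4 has the form $[h,F,f]$ with $h\in V$. So the final class has diameter $O(\varrho_r)$. The final region has mass $O(\min\{\varphi\varrho_r,\nu+r\})=O(\chi\varrho_r)$. By Lemma 4, Prune costs $O(\chi(\varrho_r/r)^2(d\ln\chi+\ell))$. Now sum using (6). ∎

Thus the factor $\varphi\ln(1/\epsilon)$ in the leading term of [ZC14] becomes $\chi\ln\chi$. The next corollary sharpens (1).

**Corollary 1.** *Put $m=\min\{\mathfrak s,1/\epsilon\}$ and $K'=\ln(e/(m\epsilon))$. For every $D$, with probability $1-\delta$, Algorithm 4 requests*

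$$O\Big((d+L)\frac{\nu^2}{\epsilon^2}+mK'(d+L+\ln K')\Big)$$

*labels. In particular, it requests $O((d+L)(\nu^2/\epsilon^2+1/\epsilon))$ labels.*

*Proof.* We use [HY15, Theorem 10]: under any probability measure, a subset of $\mathcal H$ of diameter at most $t$ has a disagreement region of mass at most $\mathfrak st$.

Let $V'$ be the set returned in an epoch. If Vote was run, then $\Pi(\mathrm{DIS}(V'))\le3\mathfrak sr$. Otherwise the region $R'$ given to Prune has mass $O(\nu+r)$. Each $h\in V'$ has $S(h)\le99s$, so it is within $198s$ of a member of the class given to Prune. Two members of $V'$ therefore differ on mass at most $396s$ outside $R'$. Applying the quoted result conditionally on the complement of $R'$ gives $\Pi(\mathrm{DIS}(V'))=O(\nu+\mathfrak sr)$.

The disagreement region is a feasible initial region in the next epoch. Hence every epoch has $q=O(\nu/r+\min\{\mathfrak s,1/r\})$. Sum (5). The last $O(K')$ epochs have $\ell=O(L+\ln K')$ and include all those with $1/r\ge m$. The earlier epochs and the terms involving $\nu$ are handled by (6).

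The last claim holds because $mK'(1+\ln K')=O(1/\epsilon)$. ∎

For comparison, the optimal passive sample complexity is $\Theta((d+L)(\nu/\epsilon^2+1/\epsilon))$ [MQZ26]. Active learning therefore replaces $\nu$ by $\nu^2$ with no logarithmic loss at any noise level.

**Corollary 2.** *For homogeneous halfspaces in $\mathbb R^d$ under an isotropic log-concave marginal, with probability $1-\delta$ Algorithm 4 requests $O((d+L)\nu^2/\epsilon^2+K(d+L+\ln K))$ labels, where $K=\ln(e+1/a)$.*

*Proof.* In this setting $\Phi(\mathrm B(h^*,t),\eta)=O(t\ln(t/\eta))$ for $\eta\le t/256$ [ZC14, BL13]. Apply Theorem 1 with $\psi=O(1)$ and $\varphi=O(\ln(eu))$, noting that $u\ln(eu)\le u^2$. ∎

By Lemma 5, the output lies in $\mathcal H$ with probability $1-\delta$ whenever $\mathcal H$ contains a Bayes classifier. In general, membership can be enforced at an extra cost.

**Corollary 3.** *A variant of Algorithm 4 always outputs a member of $\mathcal H$. It satisfies Theorem 1 with an additional $O(\varphi(d\ln\varphi+L)\nu^2/\epsilon^2)$ labels.*

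*Proof.* Whenever Prune would halt, run it instead on the initial pair. This call cannot halt, since $\hat g=[h,R,f]$ for some $h\in V$ and then $S(h)\le8s$. It adds a twelfth bad event to the epoch, which the union bound in Lemma 5 allows.

By Lemma 4, the extra call occurs only if $\nu^\circ>s$, so $r=O(\nu)$. The initial class then has diameter $O(\nu)$, and $\Pi(R)=O(\varphi\nu)$. Lemma 4 and (6) give the stated cost. ∎

## 5 Lower Bounds on Label Complexity

The lower bound holds even under the stronger assumption that the disagreement coefficient is at most $\varphi$. It therefore determines the label complexity in terms of either coefficient. Both coefficients are always at most $1/a$, so the condition $\varphi a\le1$ below excludes only vacuous values of $\varphi$.

**Theorem 3.** *Let $d\ge1$, $\varphi\ge2^9$, $\delta\le1/32$, $\nu\ge0$ and $\varphi(\nu+\epsilon)\le1$. Put $K=\ln(e+\frac1{\varphi(\nu+\epsilon)})$. There is a finite class of VC dimension at most $d$ with the following property. Suppose an $(\epsilon,\delta)$-correct learner requests at most $Q$ labels, with probability $1-\delta$, on every $D$ with optimal error $\nu$ and $\theta_D(2\nu+\epsilon)\le\varphi$. Then*

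$$Q=\Omega\Big((d+L)\Big(\frac{\nu^2}{\epsilon^2}+\varphi\,\frac{\nu+\epsilon}{\epsilon}\Big)+\varphi K\Big(\frac d{\ln\varphi}+L\Big)\Big).$$

*Proof.* It suffices to construct a class for each of the six terms, and to use the class for the largest one. All domains are finite. We let the learner know the marginal and request an independent label at any point, which can only help it.

Each construction uses mass at most $1/2$. The remaining mass lies on a point $x_0$ that every hypothesis labels 0. Its label is 1 with a probability, at most $1/2$, chosen to make the optimal error exactly $\nu$. A construction that puts mass at most $\varphi a$ outside $x_0$ automatically satisfies the condition on $\theta_D$.

**The terms $d\varphi u$ and $d\varphi K/\ln\varphi$.** Fix a prime $b\ge32$ and an integer $J\ge1$. Level $j\le J$ of the domain consists of the points $(v,c)\in\mathbb F_b^d\times\mathbb F_b^j$. It carries mass $m_j=2^{1-j}m_1$, spread uniformly. For $z=(z_1,\dots,z_J)\in(\mathbb F_b^d)^J$, define

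$$h_z(v,c)=1\iff\langle z_i,v\rangle=c_i\ \text{ for all }i\le j .$$

Outside $x_0$, the labels are given by some $h_z$ without noise.

This class has VC dimension at most $d$. Indeed, take $d+1$ points that some $h_z$ labels 1. Their vectors $v$ satisfy a nontrivial linear relation. Among the points with a nonzero coefficient, choose one of least level. Any $h_{z'}$ that labels the other points 1 must label this one 1 as well. So the points are not shattered.

Put $r_j=m_jb^{-j}$, the mass that a hypothesis labels 1 on level $j$. If $z$ and $z'$ first differ at index $i$, then level $i$ alone gives

$$\rho_D(h_z,h_{z'})\ge2(1-1/b)r_i\ge r_i.\tag{7}$$

We claim that

$$r_J>2\epsilon\quad\Longrightarrow\quad Q\ge bdJ/8.\tag{8}$$

By (7), an output of excess error at most $\epsilon$ identifies $z$. Put $n=dJ$. We can fix the learner's randomness and the labels at $x_0$ so that it identifies at least half of the $b^n$ targets within $Q$ queries.

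Answer each query by revealing whether its equations hold, one at a time, until one fails. Omit from the record any answer that follows by linear algebra from previously confirmed equations. The record then contains at most $Q$ failures. It contains at most $n$ confirmations, since these are linearly independent.

The record determines the learner's run, so the records of the identified targets form a prefix-free set. Padding them with failures to length $Q+n$ gives

$$\frac{b^n}{2}\le\sum_{i\le n}\binom{Q+n}{i}\le\Big(\frac{e(Q+n)}{n}\Big)^n .$$

Hence $Q\ge n(b/(2e)-1)\ge nb/8$, which proves (8).

For the first term, take $J=1$, a prime $b\in[\varphi u/12,\varphi u/6]$, and $m_1=3\epsilon b\le\varphi a/2$. Then $r_1=3\epsilon$, and (8) gives $Q=\Omega(d\varphi u)$.

For the second term, take a prime $b\in[\varphi/4,\varphi/2]$, $m_1=1/4$, and $J=\lfloor\ln(1/(8a))/\ln(2b)\rfloor$. Then $J+1\ge K/\ln\varphi$. If $J=0$, the first term already dominates. Otherwise $r_J\ge4a$, and (8) gives $Q=\Omega(d\varphi K/\ln\varphi)$ once we check the coefficient.

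By (7), a ball of radius $t<r_J$ is a singleton. For larger $t$, let $i$ be the least index with $r_i\le t$. All members of the ball share $z_1,\dots,z_{i-1}$. They can disagree only at points of level at least $i$ that satisfy the first $i-1$ equations. These points have mass

$$\sum_{j\ge i}m_jb^{-(i-1)}\le2br_i\le\varphi t .$$

**The terms $L\varphi u$ and $L\varphi K$.** We use a standard change of measure; compare [RR11]. Take $n$ points, each of mass at least $3\epsilon$. Let the class consist of the zero function and the singletons on these points. Under $D_0$, all $n$ points have label 0. The distribution $D_x$ differs from $D_0$ only in that $x$ has label 1 with probability $3/4$. On $D_x$ we use only the correctness of the learner.

A correct output labels $x$ with 0 under $D_0$ and with 1 under $D_x$. Put $t=\lfloor\frac14\log_2(1/\delta)\rfloor$. Consider the event that $x$ is queried at most $t$ times and the output labels it 0. Its probability is at most $\delta$ under $D_x$, and hence at most $4^t\delta\le\sqrt\delta$ under $D_0$.

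So under $D_0$, each point is queried at most $t$ times with probability at most $\delta+\sqrt\delta\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the points are queried more than $t$ times. Thus $Q=\Omega(nL)$, provided $D_0$ satisfies the condition on $\theta$.

For the first term, take $n=\lfloor\varphi u/6\rfloor$ points of mass $3\epsilon$.

For the second term, take $\lfloor\varphi/2\rfloor$ points of mass $2^{-j}/\varphi$ for each integer $1\le j\le\log_2(1/(3\varphi a))$. If there is no such $j$, then $K=O(1)$ and the first term dominates. Otherwise $n=\Omega(\varphi K)$. For every $r$, the points of mass at most $r$ have total mass at most $\varphi r$, as required.

**The terms $d\nu^2/\epsilon^2$ and $L\nu^2/\epsilon^2$.** This is the argument of [Kää06, BDL09]. We may assume $\nu\ge16\epsilon$, since otherwise the previous terms dominate. Take all labellings of $n$ points of mass $2\nu/n$ each. Point $i$ has label 1 with probability $\frac12+\omega_i\gamma$, where $\omega\in\{\pm1\}^n$ and $\gamma=4\epsilon/\nu$. Each wrongly predicted sign costs excess error $16\epsilon/n$.

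Stop the learner after $Q$ queries, so that it fails with probability at most $2\delta$. Its expected fraction of wrong signs is at most $1/16+2\delta\le1/8$. So the total variation distance between its runs under $\omega$ and under $\omega$ with sign $i$ flipped is at least $3/4$ on average over $\omega$ and $i$.

The corresponding KL divergence is at most $16\gamma^2$ times the expected number of queries to point $i$. The inequalities of Pinsker and Jensen give $3/4\le\sqrt{8\gamma^2Q/n}$. With $n=d$, this yields $Q=\Omega(d\nu^2/\epsilon^2)$.

With $n=1$, the Bretagnolle–Huber inequality gives $4\delta\ge\frac12e^{-16\gamma^2Q}$. Hence $Q=\Omega(L\nu^2/\epsilon^2)$. ∎

## 6 Conclusion and Open Questions

Learning the abstention region from labels attains the optimal label complexity in terms of $d,\varphi,\nu,\epsilon$ and $\delta$, up to universal constants, whenever $\delta\le1/K$. The optimality is in the worst case over classes with these parameters, and a particular class may be easier. Three questions remain.

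- For constant $\delta$ and small $d$, our bounds differ by $\varphi K\ln K$, which comes from a union bound over epochs. When is this term necessary?
- Our reduction to a finite problem uses a pool of size exponential in $|N|$, far larger than that of [ZC14]. Can the same label complexity be attained with a small pool?
- The algorithm keeps explicit weights on a cover of $\mathcal H$ and is not computationally efficient. Can an implicit representation retain the factor $1/\ln\varphi$?
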